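\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}

\title{The Sample Complexity of Testing Local Linear Inequalities of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
\subsection{Background}

Suppose that a model predicts one fixed inequality among the probabilities of neighboring outcomes, repeated at every position of the domain. How many samples does it take to check the prediction? Can that number be read off from the coefficients of the inequality?

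The familiar examples are monotonicity, convexity, concavity and log-concavity. On $n$ outcomes and at a fixed accuracy $\eps$, each takes about $\sqrt n$ samples \cite{bkr,adk,cdgr}. Cheng, Kane and Zheng \cite{ckz} showed that monotonicity and log-concavity carry a second cost, which dominates when $\eps$ is small. They proposed their method as a tool for properties defined by local inequalities in general, while expecting that it would often stop giving improvements on large domains.

This suggests studying local inequalities as a family. In this paper we classify the linear ones. The cost of testing an inequality is governed by two integers, both of them multiplicities of roots of its coefficient polynomial. The familiar examples turn out to be special, because in general the second cost grows polynomially with $n$. For instance, testing
$$p_i+2p_{i+1}\ \geq\ 2p_{i+3}+p_{i+4}\qquad\text{for all } i$$
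takes about $n^{2/3}/\eps^{7/3}$ samples when $1/n\le\eps\le 1/\log^2 n$. Every rational exponent between $1/2$ and $1$ arises from some inequality.

\subsection{Notation}

We call the elements of $[n]=\{1,\ldots,n\}$ bins, and put $d_i=\min(i,n+1-i)$. A distribution $p$ is $\eps$-far from a class if $\dtv(p,q)=\frac12\|p-q\|_1\geq\eps$ for all $q$ in the class. An ensemble is a random distribution. We write $\|f\|_{1,J}=\sum_{i\in J}|f_i|$, and $1_J$ for the indicator of $J$.

Let $S$ be the shift $(Sf)_i=f_{i+1}$. Polynomials $a$ and $b$ give operators $A=a(S)$ and $B=b(S)$. Thus if $a(z)=\sum_j a_jz^j$, then $(Af)_i=\sum_j a_jf_{i+j}$, and the adjoint of $A$ is $A^*=a(S^{-1})$. For $f\in\R^n$ the entries $(Af)_i$ with $1\le i\le n-\deg a$ are defined, and we call them the \emph{rows} of $Af$.

For $|\omega|=1$, let $s_a(\omega)\ge0$ be the multiplicity of $\omega$ as a root of $a$. The \emph{order} of $a$ is $r_a=s_a(1)$. The \emph{sign} of $a$ is the sign of $\kappa_a=a^{(r_a)}(1)/r_a!$.

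The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the inequalities being tested but not on $n$ or $\eps$. Throughout, $n$ is larger than a suitable constant and $\eps$ is smaller than one. Logarithms are natural.

\subsection{Our Results}

\begin{defn}
A \emph{rule} is a real polynomial $a$ with $a_0\neq0$ and at least one negative coefficient. A vector $f\in\R^n$ \emph{obeys} $a$ if every row of $Af$ is nonnegative. A \emph{system} is a finite nonempty set of rules.

Given a system, $\Pn$ is the class of distributions on $[n]$ that obey all of its rules, and $w\geq1$ is a bound on their degrees. We let $N(n,\eps)$ be the least positive number of samples with which a tester can accept every member of $\Pn$ and reject every $\eps$-far distribution, each with probability at least $2/3$.
\end{defn}

Our first theorem concerns a single rule. Rules with $a(1)<0$ force the mass to the ends of the domain, and are covered by Theorem \ref{system thm}.

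\begin{thm}\label{single thm}
Let $a$ be a rule with $a(1)\geq0$. Put $r=r_a$ and $s=\max_{|\omega|=1}s_a(\omega)$. Let
$$K=\min\left(n,\ n^{1-r/s}\eps^{-1/s}\right)\ \text{ if } r\geq1,\qquad K=n\ \text{ if } r=0.$$
Then for $n\geq C$ and $\eps\le c$,
$$\frac{c}{\eps^2}\left(\sqrt n+\frac{K^{1-C\sqrt\eps}}{\log^CK}\right)\ \le\ N(n,\eps)\ \le\ \frac{C}{\eps^2}\left(\sqrt n+K\log^5n\right).$$
\end{thm}

The factor $K^{C\sqrt\eps}$ is bounded if $\eps\le1/\log^2n$, and it is bounded for all $\eps$ if $r=s\geq1$. In these cases the sample complexity is $(\sqrt n+K)/\eps^2$ up to polylogarithmic factors. The first stage of our tester learns any member of $\Pn$ from $O(K\eps^{-2}\log^5n)$ samples, so in the same cases testing is at least as hard as learning, up to such factors. Here are some examples, with the minimum with $n$ left implicit.

\begin{center}
\begin{tabular}{l|l|c|c|l}
Inequality & $a(z)$ & $r$ & $s$ & $K$\\ \hline
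monotone & $1-z$ & 1 & 1 & $\eps^{-1}$\\
convex or concave & $\pm(1-z)^2$ & 2 & 2 & $\eps^{-1/2}$\\
$p_i+p_{i+1}\geq p_{i+2}+p_{i+3}$ & $(1-z)(1+z)^2$ & 1 & 2 & $n^{1/2}\eps^{-1/2}$\\
$p_i+2p_{i+1}\geq 2p_{i+3}+p_{i+4}$ & $(1-z)(1+z)^3$ & 1 & 3 & $n^{2/3}\eps^{-1/3}$\\
$p_{i+1}\le2p_i$ & $2-z$ & 0 & 0 & $n$
\end{tabular}
\end{center}

For an arbitrary system we determine the power of $n$.

\begin{defn}
A system has \emph{exponent} $e$ if both $\liminf_{n}\frac{\log N(n,\eps)}{\log n}$ and $\limsup_{n}\frac{\log N(n,\eps)}{\log n}$ tend to $e$ as $\eps\to0$.
\end{defn}

\begin{thm}\label{system thm}
Every system has an exponent, given by the first of the following cases that applies.
\begin{enumerate}
\item If some rule has $a(1)<0$, the exponent is $0$.
\item If two rules have the same order and opposite signs, the exponent is $1/2$.
\item Otherwise the exponent is $\max(1/2,\,1-\rho)$, where
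$$\rho=\min_{|\omega|=1}\ \max_{a}\ \frac{r_a}{s_a(\omega)}.$$
Here $a$ ranges over the system, $0/0=0$, and $r/0=\infty$ for $r\geq1$.
\end{enumerate}
\end{thm}

\begin{cor}
The exponents of systems are exactly $0$ and the rational numbers in $[1/2,1]$. Each is attained by a single rule.
\end{cor}
\begin{proof}
Theorem \ref{system thm} allows no other values. The rules $1-2z$ and $2-z$ have exponents $0$ and $1$, and $(1-z)^r(1+z)^s$ has exponent $1-r/s$ for $s\geq2r\geq2$.
\end{proof}

The location of the roots matters for systems. The rules $(1-z)(1+z)^3$ and $(1-z)(1+z+z^2)^3$ each have exponent $2/3$, but together they have exponent $1/2$.

\subsection{Prior and Related Works}

Monotonicity testing of distributions goes back to \cite{bkr}, and \cite{adk} gives a tester on $[n]$ with $O(\sqrt n/\eps^2+\eps^{-4}\log n)$ samples. The framework of \cite{cdgr} tests several shape restrictions, including convexity and concavity, with $\widetilde O(\sqrt n)\,\mathrm{poly}(1/\eps)$ samples by approximating them with histograms. Fourier sparsity is used in \cite{cds} to test log-concavity with $O(\sqrt n/\eps^2)+\widetilde O(\eps^{-5/2})$ samples.

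The closest work is \cite{ckz}. Up to logarithms, its one-dimensional lower bounds are $\min(n,\eps^{-1})/\eps^2$ for monotonicity and $\min(n,\eps^{-1/2})/\eps^2$ for log-concavity. The first is the case $a=1-z$ of our lower bound, and we do not improve on it. Log-concavity is not linear, so it is outside our classification, although concavity has the same value of $K$. Nearly linear lower bounds are known for monotonicity over a matching and for the property that all bins exceed a threshold \cite{bfrv,agpry}. Signals constrained by general differential inequalities or recurrences have been studied in estimation \cite{gn,ost}. We know of no earlier classification of local inequalities by testing complexity, and of no earlier rule with an exponent strictly between $1/2$ and $1$.

Several of our tools are borrowed. Moment-matching priors were used for $L_1$ norms in \cite{lns}, for positivity and shape constraints in \cite{jn,ckz}, and for tolerant testing in \cite{cjkl}. Section \ref{generic sec} is a convenient form of this standard method, and Proposition \ref{zero prop} is a direct use of the idea in \cite{ckz}. Our tester follows the learn-then-test scheme of \cite{adk}. The analysis of its learning stage adapts the spectral truncation argument for trend filtering in \cite{wsst}.

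\subsection{Our Techniques}

Scale a distribution so that its entries are of constant size, and think of the rows of $Af$ as slack. Summation by parts shows that a rule of order $r$ leaves average slack at most about $n^{-r}$, away from the ends of the domain. Now let $\omega$ be a root of multiplicity $s$, and consider a wave of frequency $\omega$, amplitude $\eps$ and length $h$. It uses up slack $\eps h^{-s}$. Waves are therefore affordable once $h^s\geq\eps n^r$, and the domain has room for $n/h\approx K$ of them.

It does not suffice to make a few waves slightly too large, which would be the analogue of the construction in \cite{ckz}. Slack can be moved from one place to another by a small smooth correction, so such a violation may be cheap to repair. We use this mobility to build the hard instance. Each wave is paired with a \emph{lift}, a smooth term that gathers the slack the wave needs from a wider neighborhood, and the pair is multiplied by a random coefficient $\theta$. If $\theta$ is nonnegative with small mean, the rule is obeyed even though some waves are very large. If $\theta$ is often $-1$, the waves need more slack in total than any nearby member of $\Pn$ has. These two laws for $\theta$ can share many moments.

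For the upper bound, only about $K$ Fourier coefficients are poorly controlled by the slack, and a least squares estimator pays only for these. It also needs a pointwise bound on members of $\Pn$. We get this by filtering out the oscillating components with a kernel whose coefficients are nonnegative.

Section \ref{generic sec} sets up the lower bound method, and Section \ref{zero sec} applies it to rules of order zero. Sections \ref{wave sec} and \ref{upper sec} complete the two halves of Theorem \ref{single thm}. Section \ref{system sec} proves Theorem \ref{system thm}.

\section{Generic Lower Bound Construction}\label{generic sec}

\subsection{Construction of $D_{yes}$ and $D_{no}$}

We first give the laws of the random coefficients.

\begin{lem}\label{F lem}
Let $m\geq1$ be an integer, let $0<\eta\le1/2$, and put $M=10m^2/\eta$. For each of the following specifications there are finitely supported laws $F_{yes},F_{no}$ that meet it and have the same first $m$ moments.
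\begin{enumerate}
\item[(a)] $F_{yes}$ is supported in $[0,M]$ and has mean at most $\eta/2$, while $F_{no}$ is supported in $[-1,M]$ and gives mass at least $1/3$ to $-1$.
\item[(b)] $F_{yes}$ is supported in $[0,\eta]$, while $F_{no}$ is supported in $[-1,\eta]$ and gives positive mass to $-1$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $P$ be a polynomial of degree at least $m+2$ whose roots are real and simple. Lagrange interpolation gives $\sum_{P(x)=0}x^j/P'(x)=0$ for $0\le j\le m$. Put the signed weight $1/P'(x)$ on each root. The positive and negative parts have equal mass, and we normalize them to get $F_{no}$ and $F_{yes}$ respectively.

For (b), take as roots $-1$ and any $m+1$ points of $[0,\eta]$, and choose the sign of $P$ so that $P'(-1)>0$.

For (a), let $R=10/\eta\geq20$ and
$$P(x)=x(x^2-1)\prod_{k=1}^m\left(1-\frac{x}{Rk^2}\right).$$
Then $P'(0)=-1$, $P'(1)>0$ and $0<P'(-1)\le2e^{\pi^2/(6R)}<2.2$. Also
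$$|P'(Rk^2)|=(R^2k^4-1)\prod_{l\le m,\ l\neq k}\left|1-\frac{k^2}{l^2}\right|=(R^2k^4-1)\frac{(m-k)!\,(m+k)!}{2\,(m!)^2}\geq\frac{R^2k^4}{3}.$$
So the negative part has mass between $1$ and $1.01$. It follows that $F_{no}$ gives mass at least $1/3$ to $-1$, and that $F_{yes}$ has mean at most $\sum_k3/(Rk^2)\le\eta/2$.
\end{proof}

Our perturbations involve many bins at once, so we work with blocks.

\begin{defn}\label{block def}
Suppose that we are given:
\begin{itemize}
\item a vector $Q\in\R^n$ with all entries at least $1/2$;
\item $L$ disjoint intervals in $[n]$, called blocks, each with at most $H$ bins;
\item for each block, two random vectors $X_{yes},X_{no}$ that vanish outside it, have all entries bounded in absolute value by $x\le1/4$, and have the same mixed moments of degree at most $m$.
\end{itemize}
To draw from $D_{yes}$, add to $Q$ an independent draw of $X_{yes}$ for each block, call the result $f$, and output $f/\|f\|_1$. The ensemble $D_{no}$ is defined likewise.
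\end{defn}

\begin{prop}\label{block prop}
Suppose that a draw from $D_{yes}$ lies in $\Pn$ with probability at least $0.99$, and that a draw from $D_{no}$ is $\eps$-far from $\Pn$ with probability at least $0.99$. Then
$$N(n,\eps)\geq\frac{cn}{Hx^2L^{2/m}}.$$
\end{prop}

In every application $\|f\|_1=\Theta(n)$. Rules are homogeneous, so to prove that $f/\|f\|_1$ is $c\alpha$-far it suffices to show $\|f-q\|_1\geq c\alpha n$ for all $q\in\|f\|_1\Pn$.

\subsection{Proof of Proposition \ref{block prop}}

\begin{proof}
Take a tester that uses $N$ samples, let $\lambda=400N/n$, and observe independent counts $\mathrm{Poi}(\lambda f_i)$. Their total has mean at least $100N$, so it is at least $N$ with probability $0.99$. Given $f$ and the total, the observations in random order are independent samples from $f/\|f\|_1$. Running the tester on the first $N$ of them shows that the laws of the counts under the two ensembles are at total variation distance more than $1/4$.

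Both laws are products over the blocks and the remaining bins. Fix a block, and let $\mathcal L_X$ be the likelihood ratio of its counts under $Q+X$ relative to $Q$. The Poisson generating function gives
$$\E_Q[\mathcal L_X\mathcal L_Y]=\exp\Big(\lambda\sum_iX_iY_i/Q_i\Big).$$
The exponent has absolute value at most $u=2\lambda Hx^2$. Let $\pi$ be the law of $X_{yes}$ minus the law of $X_{no}$. If $u\le1$, then
$$\E_Q\Big(\int\mathcal L_X\,d\pi(X)\Big)^2=\sum_{k\geq0}\frac1{k!}\iint\Big(\lambda\sum_i\frac{X_iY_i}{Q_i}\Big)^kd\pi(X)\,d\pi(Y)\le4\sum_{k>m}\frac{u^k}{k!}\le4u^m,$$
because the terms with $k\le m$ vanish. By Cauchy--Schwarz the block contributes at most $u^{m/2}$ to the total variation distance. Hence either $u>1$ or $Lu^{m/2}>1/4$. In both cases $u\geq L^{-2/m}/16$, which is the claim.
\end{proof}

\section{Rules of Order Zero}\label{zero sec}

We begin with the case in which the uniform distribution obeys every rule strictly. Here single bins can serve as blocks.

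\begin{prop}\label{zero prop}
If $a(1)>0$ for every rule of the system and $\eps\le c/m^2$, then $N(n,\eps)\geq c\,n^{1-2/m}/(m^4\eps^2)$.
\end{prop}
\begin{proof}
Mark the bins $i$ that are multiples of $2w+1$ and have $d_i>w$. Each row involves at most one marked bin, and rows through different marked bins share no bin. Let $t$ be the minimum of $a(1)/|a_j|$ over all rules $a$ and all their negative coefficients $a_j$.

Use Lemma \ref{F lem}(a) with $\eta=1/2$, and let $\alpha$ be a large constant times $\eps$. Our hypothesis gives $\alpha M\le\min(t,1/4)$. Set $f_i=1$ on unmarked bins and $f_i=1+t-\alpha\theta_i$ on marked bins, with the $\theta_i$ drawn independently from $F_{yes}$ or from $F_{no}$.

Each row equals $a(1)$ or $a(1)+a_j(t-\alpha\theta_i)$. Under $F_{yes}$ all of these are nonnegative. Under $F_{no}$, with probability $0.99$ at least $cn$ marked bins have $\theta_i=-1$. Each such bin lies in a row that is at most $-c\alpha$, and a vector obeying the system must differ from $f$ by at least $c\alpha$ on the bins of that row. So $f/\|f\|_1$ is $\eps$-far from $\Pn$. Now apply Proposition \ref{block prop} with $H=1$ and $x=\alpha M$.
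\end{proof}

Taking $m=\lfloor\min(\log n,c/\sqrt\eps)\rfloor$ gives the second term of the lower bound in Theorem \ref{single thm} when $r=0$. The upper bound in that case is the $O(n/\eps^2)$ cost of learning an arbitrary distribution. The first term of the lower bound holds at every order.

\begin{lem}\label{sqrt lem}
If $a(1)\geq0$ for every rule of the system and $\eps\le c$, then $N(n,\eps)\geq c\sqrt n/\eps^2$.
\end{lem}
\begin{proof}
If all orders are zero, take $m=4$ in Proposition \ref{zero prop}. Otherwise fix a rule with $a(1)=0$. Give the bins $2j-1$ and $2j$ the masses $(1+\sigma_j\alpha)/n$ and $(1-\sigma_j\alpha)/n$, for independent uniform signs $\sigma_j$. If $n$ is odd, give the last bin mass $1/n$. Paninski \cite{pan} proved that distinguishing this ensemble from the uniform distribution with constant advantage takes $\Omega(\sqrt n/\alpha^2)$ samples. The uniform distribution lies in $\Pn$.

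A row with even index $2j$ equals $(\alpha/n)(-a_0\sigma_j+Y)$, where $Y$ is a linear combination of later signs. It is therefore at most $-|a_0|\alpha/n$ with probability at least $1/4$. The rows whose indices are multiples of $2w+2$ are independent and share no bins. So with probability $0.99$ the distribution is $c\alpha$-far from $\Pn$, and we take $\alpha=C\eps$.
\end{proof}

\section{Rules of Positive Order}\label{wave sec}

Fix a rule $a$ of order $r\geq1$ and a point $\omega$ of the unit circle with $s:=s_a(\omega)\geq r$. Define $K$ from $r$ and $s$ as in Theorem \ref{single thm}. Since $K\geq\min(n,\eps^{-1/s})$, we may assume that $K$ exceeds any given constant. In this section the system is $\{a\}$, but we state the first two lemmas for general systems so that Section \ref{system sec} can use them.

\subsection{Waves and Lifts}

Let $b$ be a real or complex polynomial of order $k$, let $\varphi$ be smooth, and put $\Phi_i=\varphi(i/h)$. We have $\sum_jb_jj^l=0$ for $l<k$ and $\sum_jb_jj^k=k!\,\kappa_b$, so Taylor's theorem gives
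\begin{equation}\label{taylor}
|(B\Phi)_i|\le Ch^{-k}\sup|\varphi^{(k)}|,\qquad (B\Phi)_i=\kappa_bh^{-k}\varphi^{(k)}(i/h)+O\big(h^{-k-1}\sup|\varphi^{(k+1)}|\big).
\end{equation}
Applied to the polynomial $b(\omega z)$, this also describes the action of $B$ on the sequence $\omega^i\Phi_i$, with $k=s_b(\omega)$.

\begin{lem}\label{wave lem}
For every integer $h\geq C$ there are real sequences $W$ and $\phi$ with
$$\|W\|_\infty\le1,\qquad\|\phi\|_\infty\le C,\qquad\|A^*\phi\|_\infty\le Ch^{-s},\qquad\ip{AW}{\phi}\geq ch^{1-s},$$
and with $\|BW\|_\infty\le C_1h^{-s_b(\omega)}$ for every rule $b$ of the system, where $C_1$ is a constant. The sequences $W$, $\phi$, $A^*\phi$ and $BW$ are all supported in $(h/4,3h/4)$.
\end{lem}
\begin{proof}
Fix a nonzero smooth function $\psi:\R\to[0,1]$ supported in $(1/3,2/3)$, and let $V_i=\omega^i\psi(i/h)$. Since $\psi^{(s)}$ is not identically zero, \eqref{taylor} gives $\|AV\|_2^2\geq ch^{1-2s}$. Let $W$ be the real or the imaginary part of $V$, whichever makes $\|AW\|_2$ larger, and let $\phi=h^sAW$. Then $\ip{AW}{\phi}\geq ch^{1-s}$.

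The bounds on $\phi$ and $BW$ follow from \eqref{taylor}. So does the bound on $A^*\phi=h^sA^*AW$, since $a$ is real and hence $a(1/z)a(z)$ vanishes to order $2s$ at $\omega$. The supports are as stated once $h\geq12w$.
\end{proof}

Let $H=Gh$ for an integer $G$, and divide $[H]$ into $G$ consecutive \emph{cells} of length $h$. Let $J_g$ be the middle half of the $g$th cell. The lift $U_g$ below adds a unit of slack on $J_g$, and pays for it with a thin layer of slack from all of $[H]$.

\begin{lem}\label{lift lem}
Suppose that the rules of order $r$ all have the same sign, and that $h\geq G$. For each $g\le G$ there is a sequence $U_g$ supported in $[H]$ such that:
\begin{enumerate}
\item $BU_g\geq1_{J_g}-C/G$ everywhere, for every rule $b$ of order $r$;
\item $\|BU_g\|_\infty\le CH^{r-r_b}/G$, for $b=1$ and for every rule $b$ of order less than $r$.
\end{enumerate}
\end{lem}
\begin{proof}
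Fix a smooth $\beta:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Fix smooth functions $\gamma_0,\ldots,\gamma_{r-1}$ supported in $(0,1)$ such that, for $j,k<r$, the integral $\int t^j\gamma_k(t)\,dt$ is $1$ if $j=k$ and $0$ otherwise. Put
$$\beta_g(t)=\beta(Gt-g+1),\qquad y_g=\beta_g-\sum_{k<r}\Big(\int t^k\beta_g(t)\,dt\Big)\gamma_k.$$
Then $y_g\geq\beta_g-C/G$, $\int|y_g|\le C/G$ and $|y_g'|\le CG$.

The function $y_g$ is orthogonal to all polynomials of degree less than $r$. Hence its $r$-fold integral from $0$, which we call $Y_g$, is supported in $(0,1)$. It satisfies $|Y_g^{(k)}|\le C/G$ for $k<r$.

Let $U_g(i)=\pm C'H^rY_g(i/H)$, using the common sign of the rules of order $r$ and a constant $C'$ with $C'|\kappa_b|\geq1$ for each of them. Both claims follow from \eqref{taylor}. In the first, the error term is $O(G/H)=O(1/h)=O(1/G)$.
\end{proof}

\subsection{Construction}

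We choose a large constant $C_2$, a small constant $\eta$, a large constant $C_3$ and a small constant $c_4$, in that order, and then take $\eps$ small and $n$ large. Set
$$\alpha=C_3\eps,\qquad m=\lfloor\min(\log K,\,c_4/\sqrt\eps)\rfloor,\qquad M=10m^2/\eta,\qquad G=\lceil6M\eta^{-1}\log(100K)\rceil,$$
$$h=\big\lceil\max\big(G,(\alpha n^r)^{1/s}\big)\big\rceil,\qquad H=Gh,\qquad\mu=C_2\eta\alpha n^rh^{-s}.$$
We have $n/K=\max(1,(\eps n^r)^{1/s})$, and $G^s\le K\le n$ because $K$ is large. Therefore
\begin{equation}\label{params}
M\le G\le C\log^3K,\qquad cK/G\le n/h\le K,\qquad h^s\le2^sn^r,\qquad\mu\le C_2\eta.
\end{equation}

The base vector is $Q=1+\mu\Phi$, where $\Phi_i=\mathrm{sign}(\kappa_a)(i/n)^r$. We use only that $\|\Phi\|_\infty\le1$ and $cn^{-r}\le A\Phi\le Cn^{-r}$.

Place $L=\lfloor n/(4H)\rfloor$ blocks of length $H$ inside $[n/3,2n/3]$, and divide each into $G$ cells. By \eqref{params}, $L$ is large and at most $K$. For a cell $g$, let $W_g$, $\phi_g$ and $U_g$ be the corresponding translates of the sequences above. The perturbation of a block is the following sum over its cells:
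$$X=\alpha\sum_g\theta_g\left(\sigma_gW_g+C_1h^{-s}U_g\right).$$
Here the $\sigma_g$ are uniform signs, the $\theta_g$ follow $F_{yes}$ or $F_{no}$ from Lemma \ref{F lem}(a), and all are independent. Given the signs, $X$ is linear in the $\theta_g$, so its two versions have the same mixed moments of degree at most $m$.

The waves have disjoint supports, so $\|X\|_\infty\le\alpha M+C\alpha Mh^{-s}H^r$. The first term is at most $10C_3c_4^2/\eta$. The second is at most $C\alpha MG^r$, because $s\geq r$. It is also at most $CM(H/n)^r\le CG^3/K$. Thus Definition \ref{block def} applies with
\begin{equation}\label{x bound}
x=\min(1/4,\ C\eps G^{r+1}).
\end{equation}
The same estimates let us make $\|f-1\|_\infty$ smaller than any prescribed constant.

In the next three lemmas, unnamed constants do not depend on $\eta$, $C_3$ or $c_4$.

\begin{lem}\label{yes lem}
With probability at least $0.99$, a draw from $D_{yes}$ obeys $a$.
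\end{lem}
\begin{proof}
The $\theta_g$ lie in $[0,M]$ and have mean at most $\eta/2$. By a Chernoff bound, their sum over a block exceeds $\eta G$ with probability at most $\exp(-\eta G/(6M))\le1/(100K)$. So with probability $0.99$ this happens in no block. Since every $\theta_g$ is nonnegative, Lemmas \ref{wave lem} and \ref{lift lem} then give
$$AX\geq\alpha C_1h^{-s}\sum_g\theta_g\left(-1_{J_g}+1_{J_g}-C/G\right)\geq-C\eta\alpha h^{-s}.$$
A row meets at most two blocks, and $AQ=\mu A\Phi\geq cC_2\eta\alpha h^{-s}$. The constants $c,C$ here do not depend on $C_2$, so $Af\geq0$ when $C_2$ is large.
\end{proof}

To bound the distance to $\Pn$ from below, we measure the total slack that the waves require. Define $Z(f)=\sum_g|\ip{Af}{\phi_g}|$, summing over the cells of all blocks.

\begin{lem}\label{distance lem}
If $f$ comes from either ensemble and $q\in\R^n$ obeys $a$, then
$$Z(f)\le Ch^{-s}\left(\|f-q\|_1+\eta\alpha n\right).$$
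\end{lem}
\begin{proof}
The sequences $A^*\phi_g$ have disjoint supports, so $Z(f)\le Z(q)+Ch^{-s}\|f-q\|_1$.

Let $\chi_i=\chi_0(i/n)$, where $\chi_0:\R\to[0,1]$ is smooth, equals $1$ on $[1/4,3/4]$, and is supported in $(1/8,7/8)$. Then $\|A^*\chi\|_\infty\le Cn^{-r}$ by \eqref{taylor}. Since $a(1)=0$, the sequence $A^*\chi$ vanishes on $[n/3,2n/3]$, and so $\ip{f}{A^*\chi}=\ip{AQ}{\chi}$. Using $Aq\geq0$, we get
$$Z(q)\le C\ip{Aq}{\chi}=C\ip{q-f}{A^*\chi}+C\ip{AQ}{\chi}\le Cn^{-r}\|f-q\|_1+C\mu n^{1-r}.$$
The claim follows from $n^{-r}\le2^sh^{-s}$ and the definition of $\mu$.
\end{proof}

\begin{lem}\label{no lem}
With probability at least $0.99$, a draw from $D_{no}$ is $\eps$-far from every distribution that obeys $a$.
\end{lem}
\begin{proof}
There are at least $n/(8h)$ cells, and this number is large. With probability $0.995$, at least a quarter of them have $\theta_g=-1$. Condition on all the $\theta_g$. We can write
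$$\ip{Af}{\phi_g}=\alpha\theta_g\sigma_g\ip{AW}{\phi}+t_g,$$
where $t_g$ comes from $Q$ and the lifts, and does not depend on any sign. Independently for each cell with $\theta_g=-1$, the two terms have a nonnegative product with probability at least $1/2$. With probability $0.995$ this happens in at least a third of those cells, and then
$$Z(f)\geq c\,(n/h)\,\alpha h^{1-s}=c\alpha nh^{-s}.$$
If $\eta$ is small, Lemma \ref{distance lem} now gives $\|f-q\|_1\geq c\alpha n$ for every $q$ that obeys $a$. Taking $C_3$ large finishes the proof.
\end{proof}

\subsection{The Lower Bound in Theorem \ref{single thm}}

By Lemmas \ref{yes lem} and \ref{no lem} we may apply Proposition \ref{block prop}. With \eqref{params} and \eqref{x bound}, it gives
\begin{equation}\label{main lower}
N(n,\eps)\geq\frac{cn}{Hx^2L^{2/m}}\geq\frac{cK^{1-2/m}}{\eps^2G^{2r+4}}\geq\frac{cK^{1-C\sqrt\eps}}{\eps^2\log^CK}.
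\end{equation}
The last step uses $2/m\le4/\log K+4\sqrt\eps/c_4$. Together with Lemma \ref{sqrt lem}, this proves the lower bound.

\section{The Upper Bound}\label{upper sec}

\subsection{Bounds on the Slack}

We need one bound on the total slack and one on individual rows.

\begin{lem}\label{slack lem}
If a distribution $p$ obeys $a$, then $\sum_{i:\,d_i\geq\ell}(Ap)_i\le C\ell^{-r_a}$ for all $\ell\geq1$, the sum being over rows.
\end{lem}
\begin{proof}
This is trivial for $\ell\le4w+4$. Otherwise fix a smooth $\chi_1:\R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and let $\chi_i=\chi_1(i/\ell)\,\chi_1((n+1-i)/\ell)$. The sum is at most $\ip{Ap}{\chi}=\ip{p}{A^*\chi}$, and $\|A^*\chi\|_\infty\le C\ell^{-r_a}$ by \eqref{taylor}.
\end{proof}

\begin{lem}\label{pointwise lem}
Let a distribution $p$ obey the rule $b$. Let $a$ be either the polynomial $1$ or a rule that $p$ obeys, and suppose $r_a<r_b$. Then every row satisfies $(Ap)_i\le Cd_i^{-r_a-1}$. In particular, $p_i\le C/d_i$ whenever $p$ obeys a rule of positive order.
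\end{lem}
\begin{proof}
Write $a=(z-1)^{r_a}\tilde a$ and $b=(z-1)^{r_b}b_{\mathrm{on}}b_{\mathrm{off}}$, where the real polynomials $b_{\mathrm{on}}$ and $b_{\mathrm{off}}$ have their roots on and off the unit circle respectively.

If $|\omega|=1$ and $\omega\neq1$, then $0$ is a convex combination of finitely many powers of $\omega$. So $\omega$ is a root of a polynomial with nonnegative coefficients and constant term $1$. Multiplying such polynomials gives a multiple $ub_{\mathrm{on}}$ of $b_{\mathrm{on}}$ with the same two properties. Put $k=r_b-r_a$ and
$$y=u(S)b_{\mathrm{on}}(S)Ap,\qquad v=(S-1)^ky.$$
Away from the ends of the domain, $y\geq Ap\geq0$ and $b_{\mathrm{off}}(S)v=u(S)\tilde a(S)Bp$.

Fix $i$ and let $\ell=\lfloor d_i/(10k)\rfloor$. We may assume that $\ell$ exceeds any given constant. Let $J=[i,i+k\ell]$ and $J'=[i-\ell,i+(k+1)\ell]$. Lemma \ref{slack lem}, which is trivially true for $a=1$, gives
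$$\|y\|_{1,J}\le C\ell^{-r_a},\qquad\|b_{\mathrm{off}}(S)v\|_{1,J'}\le C\ell^{-r_b}.$$
The Laurent series of $1/b_{\mathrm{off}}$ on the unit circle has exponentially decaying coefficients, and it inverts $b_{\mathrm{off}}(S)$ on finitely supported sequences. Apply it to $b_{\mathrm{off}}(S)(v1_{J'})$. This sequence differs from $(b_{\mathrm{off}}(S)v)1_{J'}$ by $O(1)$, and only within distance $w$ of the ends of $J'$. Hence
$$\|v\|_{1,J}\le C\ell^{-r_b}+Ce^{-c\ell}\le C\ell^{-r_b}.$$

For $1\le t\le\ell$ we have $(S^t-1)^k=(1+S+\cdots+S^{t-1})^k(S-1)^k$, and the first factor has coefficients at most $\ell^{k-1}$. Evaluating both sides on $y$ at $i$ gives
$$y_i\le\ell^{k-1}\|v\|_{1,J}+\sum_{j=1}^k\binom kj y_{i+jt}.$$
Averaging over $t$, we find $(Ap)_i\le y_i\le\ell^{k-1}\|v\|_{1,J}+2^k\ell^{-1}\|y\|_{1,J}\le C\ell^{-r_a-1}$.
\end{proof}

\subsection{The Tester}

We use the following form of \cite[Theorem 2]{adk}, with the success probability amplified by repetition. Here $\chi^2(p,q)=\sum_i(p_i-q_i)^2/q_i$.

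\begin{fact}\label{adk fact}
Let $\mathcal C$ be a class of distributions on $[n]$, and let $q\in\mathcal C$ be known. There is a test with $O(\sqrt n/\eps^2)$ samples from $p$ that accepts with probability $0.9$ if $p\in\mathcal C$ and $\chi^2(p,q)\le\eps^2/500$, and rejects with probability $0.9$ if $p$ is $\eps$-far from $\mathcal C$.
\end{fact}

\begin{prop}\label{tester prop}
Suppose that $\Pn$ is nonempty. Let $\mathcal A$ be a nonempty set of rules of the system, all of positive order. Let $t_a$ be constants such that $\sum_{d_i\geq\ell}(Ap)_i\le C\ell^{-t_a}$ for all $a\in\mathcal A$, $p\in\Pn$ and $\ell\geq1$. Put $\delta=c\eps/\log n$ for a small constant $c$, and
$$\Lambda_\ell(\zeta)=\max_{a\in\mathcal A}\ell^{t_a}|a(\zeta)|,\qquad D=\max_{\ell\in[n]}\ \sum_{\zeta^\ell=1}\min\left(1,\frac1{\delta\Lambda_\ell(\zeta)}\right).$$
Then $N(n,\eps)\le C\eps^{-2}(\sqrt n+D\log^3n)$.
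\end{prop}
\begin{proof}
Partition $[n]$ into the maximal dyadic intervals $I\subseteq[n]$ on which $d_i\geq|I|$. By maximality $d_i<4|I|$ on $I$. So there are at most $8$ intervals of each length, and $T=O(\log n)$ in all. Define the Euclidean norm $\|v\|_*^2=\sum_I|I|\,\|v_I\|_2^2$, where $v_I$ is the restriction of $v$ to $I$.

Draw $N_0=\lceil D\delta^{-2}\log n\rceil$ samples, with empirical distribution $\hat p$. Let $q$ be the point of the convex set $\Pn$ closest to $\hat p$ in this norm. We claim that
\begin{equation}\label{learning}
\E\|q-p\|_*^2\le C\delta^2\log n\qquad\text{if } p\in\Pn.
\end{equation}
Put $v=q-p$ and $\xi=\hat p-p$. Since $q$ is a projection,
\begin{equation}\label{basic}
\|v\|_*^2\le\sum_I|I|\,\ip{\xi_I}{v_I}.
\end{equation}

Fix $I$, let $\ell=|I|$, and regard $I$ as a cycle. Let $A^\circ$ be the cyclic version of $A$. It agrees with $A$ except in at most $w$ rows that wrap around, and it has eigenvalue $a(\zeta)$ on the character $i\mapsto\zeta^i$, where $\zeta^\ell=1$.

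Let $P_0$ be the orthogonal projection onto the characters with $\delta\Lambda_\ell(\zeta)\le1$. Its rank is at most $D$. Assign every other $\zeta$ to the first rule that attains the maximum in $\Lambda_\ell(\zeta)$. Let $\Gamma_a$ be the circulant matrix with eigenvalue $\ell^{-t_a}/a(\zeta)$ at the $\zeta$ assigned to $a$, and $0$ elsewhere. These matrices are real, since $\zeta$ and $\bar\zeta$ are treated alike. We have
$$v_I=P_0v_I+\sum_{a\in\mathcal A}\Gamma_a\left(\ell^{t_a}A^\circ v_I\right).$$
The moduli of the eigenvalues of $\Gamma_a$ are at most $\delta$ and sum to at most $\delta D$. So every column $\tau$ of $\Gamma_a$ satisfies
$$\|\tau\|_\infty\le\delta D/\ell,\qquad\|\tau\|_2^2\le\delta^2D/\ell.$$

Write $v_I=P_0v_I+v'+v''$, where $v'$ is the contribution of the rows that wrap around. Then $v'$ lies in a fixed space of dimension $O(1)$, whose orthogonal projection we call $P_1$. Both $p$ and $q$ lie in $\Pn$, so by hypothesis $v''$ is a combination of columns $\tau$ whose coefficients have total absolute value $O(1)$. In particular $\|v'\|_2\le\|v_I\|_2+C\delta\sqrt{D/\ell}$. By Cauchy--Schwarz and the inequality $yz\le y^2+z^2/4$, we obtain $\ell\ip{\xi_I}{v_I}\le\frac\ell2\|v_I\|_2^2+E_I$, where
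$$E_I=\ell\|P_0\xi_I\|_2^2+\ell\|P_1\xi_I\|_2^2+C\delta\sqrt{D\ell}\,\|P_1\xi_I\|_2+C\ell\max_\tau|\ip{\xi_I}{\tau}|.$$

By Lemma \ref{pointwise lem}, $p_i\le C/\ell$ on $I$. So for a fixed vector $u$, the quantity $\ip{\xi_I}{u}$ is an average of $N_0$ independent centered variables, each of variance at most $C\|u\|_2^2/\ell$ and size at most $2\|u\|_\infty$. We apply the variance bound to orthonormal bases for the ranges of $P_0$ and $P_1$, and Bernstein's inequality to the $O(n)$ columns $\tau$. This gives
$$\E E_I\le C\left(\frac{D}{N_0}+\delta\sqrt{\frac{D\log n}{N_0}}+\frac{\delta D\log n}{N_0}\right)\le C\delta^2,$$
where we used $D\geq1$, which comes from $\zeta=1$. Summing over $I$ in \eqref{basic} proves \eqref{learning}.

Finally, let $\nu$ be the distribution with $\nu_i=1/(T|I|)$ for $i\in I$. Put $p'=(p+\nu)/2$, $q'=(q+\nu)/2$ and $\mathcal C=(\Pn+\nu)/2$. We can sample from $p'$, and $q'\in\mathcal C$. If $p\in\Pn$, then
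$$\E\chi^2(p',q')\le\frac T2\,\E\|v\|_*^2\le C\delta^2\log^2n,$$
so $\chi^2(p',q')\le(\eps/2)^2/500$ with probability $0.9$. If $p$ is $\eps$-far from $\Pn$, then $p'$ is $\eps/2$-far from $\mathcal C$. We finish by running the test of Fact \ref{adk fact} on fresh samples.
\end{proof}

\subsection{The Upper Bound in Theorem \ref{single thm}}

To estimate $D$, let $\Omega$ be the set of points on the unit circle that are roots of some rule in $\mathcal A$. Suppose that $K_0\geq1$ satisfies, for all $\ell\le n$ and $|\zeta|=1$,
\begin{equation}\label{growth}
\delta\Lambda_\ell(\zeta)\geq\ell\,\dist(\zeta,\Omega)/K_0\qquad\text{whenever the right side is at least }1.
\end{equation}
For each integer $k\geq0$, only $O(1)$ of the $\ell$th roots of unity have $\ell\,\dist(\zeta,\Omega)\in[k,k+1)$. Hence \eqref{growth} implies $D\le CK_0\log n$.

For a single rule of order $r\geq1$, Lemma \ref{slack lem} lets us take $t_a=r$. On the unit circle $|a(\zeta)|\geq c\,\dist(\zeta,\Omega)^s$. Since $s\geq r$ and $\ell\le n$, this gives
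$$\delta\Lambda_\ell(\zeta)\geq\left(\ell\,\dist(\zeta,\Omega)/K_0\right)^s\qquad\text{for } K_0=Cn^{1-r/s}\delta^{-1/s}.$$
So \eqref{growth} holds, and $D\le\min(n,CK_0\log n)\le CK\log^2n$. Proposition \ref{tester prop} completes the proof of Theorem \ref{single thm}.

\section{Systems of Rules}\label{system sec}

We now prove Theorem \ref{system thm}.

\subsection{The First Two Cases}

Both cases come from the following decay estimate.

\begin{lem}\label{decay lem}
Let $u,v$ be fixed polynomials of degree at most $w$ with $u(1),v(1)<0$. Let $x,y$ be nonnegative sequences on $\{i:d_i>w\}$ with total sum $O(1)$, and suppose that $u(S)x+v(S)y\geq0$ wherever it is defined. Then $\sum_{d_i\geq\ell}(x_i+y_i)\le Ce^{-c\ell}$ for $\ell>w$.
\end{lem}
\begin{proof}
Call the sum $\Sigma(\ell)$. Add up the inequalities with indices $\ell\le i\le n+1-\ell-w$. If $d_j\geq\ell+w$, then $x_j$ and $y_j$ appear with coefficients $u(1)$ and $v(1)$. Every other term that appears has $d_j\geq\ell$ and a bounded coefficient. Hence $c\,\Sigma(\ell+w)\le C(\Sigma(\ell)-\Sigma(\ell+w))$, so $\Sigma$ shrinks by a constant factor every $w$ steps.
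\end{proof}

Suppose that some rule has $a(1)<0$. For $q\in\Pn$, apply the lemma with $x=q$, $y=0$ and $u=v=a$. It shows that $q$ has mass at most $\eps/4$ on the bins with $d_i\geq C\log(1/\eps)$. Merging these bins into one lowers the distance from any $p$ to any $q\in\Pn$ by at most $\eps/4$. So it suffices to learn the merged distribution to accuracy $\eps/4$, which takes $O(\eps^{-2}\log(1/\eps))$ samples. The exponent is $0$.

From now on every rule has $a(1)\geq0$. Then $\Pn$ contains the uniform distribution, and Lemma \ref{sqrt lem} gives $N(n,\eps)\geq c\sqrt n/\eps^2$.

Suppose that the system contains $a=(z-1)^r\tilde a$ and $b=(z-1)^r\tilde b$ with $\tilde a(1)>0>\tilde b(1)$. Necessarily $r\geq1$. For $p\in\Pn$ we have $\tilde b(S)Ap-\tilde a(S)Bp=0$, so Lemma \ref{decay lem} applies with $x=Ap$ and $y=Bp$. We may therefore use Proposition \ref{tester prop} with $\mathcal A=\{a\}$ and any constant $t_a$. With $t_a=s=\max_\omega s_a(\omega)$, condition \eqref{growth} holds for $K_0=C\delta^{-1/s}$. This gives $N(n,\eps)\le C\eps^{-2}\sqrt n+C\eps^{-3}\log^5n$, and the exponent is $1/2$.

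\subsection{The Upper Bound in the Third Case}

If all orders are zero, then $\rho=0$, and the exponent is $1$ by Proposition \ref{zero prop} and the $O(n/\eps^2)$ learning bound. So let the largest order be $r\geq1$. Then $0<\rho\le1$, where the upper bound comes from $\omega=1$.

Let $\mathcal A$ consist of all rules of positive order, with $t_a=r_a$. Given $\zeta$, let $\omega$ be the nearest point of $\Omega$, and put $y=|\zeta-\omega|$. Some $a\in\mathcal A$ has $s_a(\omega)\le r_a/\rho$. For this rule,
$$\Lambda_\ell(\zeta)\geq c\,\ell^{r_a}y^{s_a(\omega)}\geq c\,(\ell^\rho y)^{r_a/\rho},$$
which is at least $c\,\ell^\rho y$ when $\ell^\rho y\geq1$. So \eqref{growth} holds with $K_0=Cn^{1-\rho}/\delta$, and
$$N(n,\eps)\le C\eps^{-2}\sqrt n+C\eps^{-3}n^{1-\rho}\log^5n.$$

\subsection{The Lower Bound in the Third Case}

Let $\omega$ attain the minimum that defines $\rho$, so that $r_b\le\rho s_b(\omega)$ for every rule $b$. Call $b$ \emph{critical} if $r_b=\rho s_b(\omega)>0$. At least one rule is critical. In this subsection $\eps$ is fixed and $n\to\infty$.

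We first need a base vector with slack in every rule. Let $\varphi(t)=\sum_{k=1}^r\pm e_kt^k$, where the $k$th sign is the common sign of the rules of order $k$, if there are any. Choose positive $e_k$ with sum at most $1$ that decrease so quickly that each $\varphi^{(k)}$ strictly keeps its sign on $[0,1]$. By \eqref{taylor}, the sequence $\Phi_i=\varphi(i/n)$ satisfies
$$cn^{-r_b}\le B\Phi\le Cn^{-r_b}$$
for every rule $b$ of positive order. Rules of order zero hold whenever $\|f-1\|_\infty$ is below a small constant, as it will be in both yes ensembles below.

\medskip\noindent\textbf{Every critical rule has order $r$.}
Run the construction of Section \ref{wave sec} with this $\Phi$, a critical rule $a$, and $s=s_a(\omega)=r/\rho$. Now $h\sim\alpha^{1/s}n^\rho$, $\mu\to C_2\eta$, and $G=O(\log^3 n)$. Lemma \ref{no lem} is unchanged.

Each rule $b$ of order $r$ has $s_b(\omega)\geq s$, so the proof of Lemma \ref{yes lem} applies to all of these rules on the same event. A rule with $1\le r_b<r$ has slack $BQ\geq c\mu n^{-r_b}$. It is not critical, so the waves change its rows by $O(h^{-s_b(\omega)})=o(n^{-r_b})$. By Lemma \ref{lift lem}, the lifts change them by at most
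$$C\alpha Mh^{-s}H^{r-r_b}\le CMn^{-r_b}(H/n)^{r-r_b}=o(n^{-r_b}).$$
So these rules are obeyed as well. Now \eqref{main lower} gives $N(n,\eps)\geq n^{(1-\rho)(1-C\sqrt\eps)-o(1)}$.

\medskip\noindent\textbf{Some critical rule $a$ has order $r_a<r$.}
In this case Lemma \ref{pointwise lem} bounds the slack of $a$ in every row, so no lifts are needed. Fix $m$, let $s=s_a(\omega)$, and let $h=\lceil\lambda n^\rho\rceil$ and $Q=1+\mu\Phi$ for small constants $\lambda,\mu$. Place $\lfloor n/(4h)\rfloor$ blocks of length $h$ in $[n/3,2n/3]$. On each, put $X=\theta W/4$, where $W$ is the translated wave of Lemma \ref{wave lem} and $\theta$ follows one of the laws in Lemma \ref{F lem}(b).

Let $q\in\|f\|_1\Pn$. By Lemma \ref{pointwise lem}, $0\le Aq\le Cn^{-r_a}$ on $[n/3,2n/3]$, and $AQ$ satisfies the same bounds. On a block with $\theta=-1$, it follows that
$$|\ip{A(f-q)}{\phi}|\geq ch^{1-s}-Chn^{-r_a}.$$
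Since $h^s\le(2\lambda)^sn^{r_a}$, we can fix $\lambda$ so small that the right side is at least $ch^{1-s}/2$. As $\|A^*\phi\|_\infty\le Ch^{-s}$, the block contributes at least $ch$ to $\|f-q\|_1$.

In the yes ensemble $0\le\theta\le\eta$, so every rule satisfies
$$\|BX\|_\infty\le C\eta h^{-s_b(\omega)}\le C\eta\lambda^{-w}n^{-r_b}.$$
Fix $\eta$ so small that all rules are obeyed. In the no ensemble, with probability tending to $1$, a fraction at least $F_{no}(\{-1\})/2$ of the blocks have $\theta=-1$. The draw is then $\eps_m$-far from $\Pn$, for some $\eps_m>0$ that does not depend on $n$. Proposition \ref{block prop} gives $N(n,\eps)\geq c(n/h)^{1-2/m}$ for all $\eps\le\eps_m$ and all large $n$.

\medskip
In both cases the lower bound on $\liminf_n\log N(n,\eps)/\log n$ tends to $1-\rho$ as $\eps\to0$. With Lemma \ref{sqrt lem}, this completes the proof of Theorem \ref{system thm}.

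\section{Conclusion}

The difficulty of testing a local linear inequality is determined by two root multiplicities of its polynomial. The multiplicity at $1$ limits the slack that a distribution can have, and the largest multiplicity on the unit circle determines how many independent oscillations that slack can pay for. Comparing the two frequency by frequency gives the exponent of every finite system.

Some questions remain open. For $\eps$ much larger than $1/\log^2n$, the bounds of Theorem \ref{single thm} can differ by a factor $K^{O(\sqrt\eps)}$, and we have not determined the exponent at a fixed $\eps$. For systems we have not determined the dependence on $\eps$. It would also be interesting to classify multiplicative inequalities such as log-concavity, and rules on $[n]^d$, where the polynomial can vanish along curves and surfaces.

\begin{thebibliography}{99}

\bibitem{adk} J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. NeurIPS 2015. arXiv:1507.05952.

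\bibitem{agpry} M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. COLT 2019. arXiv:1907.03182.

\bibitem{bkr} T. Batu, R. Kumar and R. Rubinfeld. Sublinear algorithms for testing monotone and unimodal distributions. STOC 2004.

\bibitem{bfrv} A. Bhattacharyya, E. Fischer, R. Rubinfeld and P. Valiant. Testing monotonicity of distributions over general partial orders. ICS 2011.

\bibitem{cdgr} C. Canonne, I. Diakonikolas, T. Gouleakis and R. Rubinfeld. Testing shape restrictions of discrete distributions. arXiv:1507.03558.

\bibitem{cds} C. Canonne, I. Diakonikolas and A. Stewart. Fourier-based testing for families of distributions. arXiv:1706.05738.

\bibitem{cjkl} C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT 2022.

\bibitem{ckz} Y. Cheng, D. M. Kane and Z. Zheng. New lower bounds for testing monotonicity and log concavity of distributions. arXiv:2308.00089.

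\bibitem{gn} A. Goldenshluger and A. Nemirovski. Adaptive de-noising of signals satisfying differential inequalities. IEEE Transactions on Information Theory 43, 1997.

\bibitem{jn} A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. Annals of Statistics 30, 2002.

\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 1999.

\bibitem{ost} D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

\bibitem{pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory 54, 2008.

\bibitem{wsst} Y.-X. Wang, J. Sharpnack, A. Smola and R. J. Tibshirani. Trend filtering on graphs. Journal of Machine Learning Research 17, 2016. arXiv:1410.7690.

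\end{thebibliography}

\end{document}
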